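# Isolating Terminals in Planar Graphs with a Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *budgeted isolating multiway cut* problem, one deletes edges of total cost at most $B$ so as to isolate as many terminals as possible. In general graphs, any approximation factor better than $1/3$ is NP-hard to achieve. We show that in planar graphs the problem has a polynomial-time approximation scheme that never exceeds the budget. Edge costs are arbitrary, and the terminals may be weighted, provided that the ratio between any two weights is bounded by a constant. For planar graphs with arbitrary terminal weights we obtain a factor of $\frac12-\epsilon$.

## 1 Introduction

An instance of the *multiway cut* problem consists of an undirected graph with edge costs and a set of $k$ terminals. The task is to disconnect all terminals from one another at minimum cost. Dahlhaus et al. [6] showed that this is NP-hard already for $k=3$, and that in planar graphs it is polynomial for every fixed $k$.

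Engelberg, Könemann, Leonardi and Naor [7] introduced the *budgeted isolating multiway cut* (BIMC) problem. A terminal is *isolated* if no path joins it to another terminal, and the goal is to isolate as many terminals as a budget $B$ allows. Their greedy algorithm isolates at least $\lfloor OPT/2\rfloor$ terminals, and for weighted terminals they achieve a factor of $\frac13-\epsilon$. They also show that no factor above $1/3$ is possible unless $P=NP$.

These algorithms pay for each terminal separately, so a boundary shared by two isolated terminals is paid for twice. We ask whether this loss is necessary in planar graphs.

There are two obstacles. First, the terminals that are not isolated remain in the graph. Isolating just two terminals is a three-terminal cut problem in which all the others have been merged, and merging destroys planarity. Second, the terminals to isolate have to be chosen. They may be a tiny fraction of all terminals, and the regions of two competing choices may cross each other many times.

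### 1.1 Our Results

Our main result is that the loss can be made arbitrarily small.

**Theorem 1.** *For every fixed $\epsilon>0$, BIMC in planar graphs has a deterministic polynomial-time $(1-\epsilon)$-approximation whose cut costs at most $B$. The same holds for weighted BIMC in planar graphs if the ratio of the largest to the smallest terminal weight is bounded by a constant.*

The planar problem is NP-hard, and the degree of the running time must depend on $\epsilon$ unless $FPT=W[1]$ (Proposition 1). For unrestricted weights we do not obtain a scheme, but we still pass the barrier of $1/3$.

**Theorem 2.** *For every fixed $\epsilon>0$, weighted BIMC in planar graphs has a deterministic polynomial-time $(\frac12-\epsilon)$-approximation whose cut costs at most $B$.*

The scheme is a local search over families of small groups of terminals. In the analysis, we represent each substantial shared boundary of the current solution by a single path, chosen from a flow. These paths cross the optimal cut only a linear number of times in total. The two solutions can therefore be overlaid in one planar graph whose size is linear in $OPT$, and separators apply to this graph. The search needs the exact cost of isolating a small group, which we compute in Section 3.

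### 1.2 Related Work

We know of no earlier guarantee for planar BIMC beyond those of [7]. Approximation schemes are known for planar multiway cut [2], where every terminal must be isolated, and for planar $k$-cut [1], where there are no terminals. The latter scheme also builds its solution from splits into a bounded number of parts.

Exact planar algorithms for a bounded *total* number of terminals appear in [5, 6, 10]. Focke et al. [9] improve the exponent for a class of demand patterns that includes isolating a few terminals from the rest. Their running time still has a factor that depends on the total number of terminals, so we give a self-contained subroutine. It follows [5, 6, 10] in guessing the shape of the dual solution. It also uses signed crossing numbers, as in Park and Phillips [14], and parity covers, as in Erickson and Nayyeri [8].

Analyzing local search through separators of an exchange graph is due to Chan and Har-Peled [3] and Mustafa and Ray [13]. Chaplick et al. [4] extended the method to coverage under a cardinality constraint.

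## 2 Preliminaries

Throughout, $G=(V,E)$ is a planar graph on $n$ vertices with costs $c:E\to\mathbb Z^+$, and $S\subseteq V$ is a set of $k$ terminals. We write $\delta(X)$ for the set of edges with exactly one end in $X$, and $c(X,Y)$ for the cost of the edges between $X$ and $Y$. For $I\subseteq S$, let $f(I)$ be the minimum cost of an edge set whose removal isolates every terminal of $I$.

**Problem 1 (Weighted BIMC).** Given weights $w:S\to\mathbb Z^+$ and a budget $B>0$, find a set $I\subseteq S$ of maximum weight with $f(I)\le B$, together with a cut of cost at most $B$ that isolates it. BIMC is the case $w\equiv1$.

**Definition 1.** A *region system* for $I$ consists of disjoint vertex sets $R_s$, $s\in I$, with $R_s\cap S=\{s\}$. Its *cut* is $\bigcup_{s\in I}\delta(R_s)$, and its *cost* is the cost of its cut.

The minimum cost of a region system for $I$ is $f(I)$. It is attained by connected regions, namely the components of the terminals of $I$ after an optimal cut is removed.

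**Fact 1 (Lipton and Tarjan [11]).** For every $\theta>0$ there is an integer $b(\theta)$ such that every planar graph on $N$ vertices has a set of at most $\theta N$ vertices whose removal leaves components of at most $b(\theta)$ vertices.

## 3 Isolating a Bounded Number of Terminals

In this section we compute $f(I)$ for a set $I=\{s_1,\dots,s_l\}$ of constant size. The set $T=S\setminus I$ may be arbitrarily large. We first use a flow to eliminate the constraints imposed by $T$, and then describe an optimal solution by $O(l)$ pieces.

By merging parallel edges and adding edges of cost zero, we may assume that $G$ is a simple plane triangulation. A *dart* is an edge with a direction. We identify it with the directed dual edge from the face on its left to the face on its right. A multiset $C$ of darts is *balanced* if every dual vertex has equal in-degree and out-degree in $C$. We use three standard facts about planar duality.

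- The set $\mathrm{out}(X)$ of darts leaving a set $X\subseteq V$ is balanced.
- Every balanced $C$ has a *potential* $\pi:V\to\mathbb Z$ with $\pi(u)-\pi(v)=C(u,v)-C(v,u)$ on every edge, where $C(u,v)$ denotes multiplicity.
- An edge set with even degree at every dual vertex equals $\delta(Y)$ for some $Y\subseteq V$.

For each $j$, fix a simple path $Q_j$ in $G$ from $s_1$ to $s_j$. The *signature* $\sigma\in\mathbb Z^l$ of a dart has $j$th coordinate $1$ if $Q_j$ uses the dart, $-1$ if $Q_j$ uses its reverse, and $0$ otherwise. Signatures extend additively to multisets and walks. For balanced $C$ we have $\sigma_j(C)=\pi(s_1)-\pi(s_j)$. In particular, $\sigma(\mathrm{out}(X))=0$ whenever $X\cap I=\emptyset$.

### 3.1 Eliminating the Other Terminals

Let $\varphi$ be a maximum flow from $T$ to $I$ that is a sum of $T$–$I$ paths, and let $F$ be its value. We take $\varphi(u,v)=-\varphi(v,u)$. Define residual costs $r(u,v)=c(uv)-\varphi(u,v)\ge0$, and abbreviate $r(\mathrm{out}(X))$ to $r(X)$. Then

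$$c(\delta(X))=F+r(X)\qquad\text{if } T\subseteq X\subseteq V\setminus I, \tag{1}$$

$$r(X)\le r(V\setminus X)\qquad\text{if } X\cap I=\emptyset. \tag{2}$$

Inequality (2) holds because the net flow out of $X$ is non-negative. Let $X_0$ be the set of vertices reachable from $T$ along darts with $r>0$. It contains $T$, avoids $I$, and satisfies $r(X_0)=0$.

**Definition 2.** A *sketch* is a pair $(C,D)$, where $C$ is a balanced multiset of darts with $\sigma(C)=0$, $D$ is a set of edges, and every path between two terminals of $I$ uses an edge of $C$ or of $D$.

A sketch is not required to separate anything from $T$.

**Lemma 1.** *Given a sketch $(C,D)$, one can find in polynomial time a cut that isolates $I$ and costs at most $F+r(C)+c(D)$.*

*Proof.* Since $\sigma(C)=0$, we can choose the potential $\pi$ of $C$ to vanish on $I$. Let $Z^+=\{\pi>0\}$, $Z^-=\{\pi<0\}$ and $Z=X_0\cup Z^+\cup Z^-$. Let $E_0$ be the set of edges of $C$ with no end in $Z$.

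A dart that leaves $Z^+$ or enters $Z^-$ occurs in $C$, and it occurs at least twice if it does both. An edge $uv\in E_0$ has potential zero at both ends. It therefore occurs in both directions and contributes at least $r(u,v)+r(v,u)=2c(uv)$ to $r(C)$. Using $r(X_0)=0$ and (2),

$$r(Z)+c(E_0)\le r(Z^+)+r(V\setminus Z^-)+c(E_0)\le r(C).$$

By (1), the cut $\delta(Z)\cup E_0\cup D$ has the claimed cost. It separates $I$ from $T\subseteq Z$. A path between two terminals of $I$ that avoids $\delta(Z)$ stays outside $Z$, so it uses an edge of $E_0\cup D$. $\square$

### 3.2 An Exact Algorithm

We build sketches from the following pieces of the dual graph.

- An *arc* is a walk of at most $|E|$ darts. Its cost is its $r$-cost.
- A *lens* from $x$ to $y$ is a pair of walks, $P$ from $x$ to $y$ and $P'$ from $y$ to $x$, each of at most $|E|$ darts, with $\sigma(P)+\sigma(P')=0$. Its cost is $r(P)+r(P')$.
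- A *chain* is a concatenation of lenses and of single *plain* darts. A plain dart is charged the cost $c$ of its edge.

A *strand* is an arc or a chain. The *trace* of a chain is the walk formed by its plain darts and the first walk of each lens. An arc is its own trace. The *type* of a strand records whether it is an arc or a chain, its first and last vertices, and the signature of its trace modulo 2.

A list of strands is *neutral* if the signatures of its arcs sum to zero. A list *determines* the pair $(C,D)$ in which $C$ collects the darts of all arcs and lenses, and $D$ collects the edges of all plain darts. Note that $r(C)+c(D)$ is at most the total cost of the list.

**Lemma 2.** *There is a neutral list of at most $18l$ strands, of total cost at most $f(I)-F$, such that every neutral list with the same sequence of types determines a sketch.*

*Proof.* Take an optimal system of connected regions $R_1,\dots,R_l$. Give label $i$ to the vertices of $R_i$, and label $0$ to the remaining set $R_0$. By (1),

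$$\Psi:=r(R_0)+\sum_{1\le i<j}c(R_i,R_j)=f(I)-F.$$

Whenever all neighbors of a component of $G[R_0]$ lie in one region $R_i$, move that component into $R_i$, even if it contains terminals of $T$. The regions stay connected and $\Psi$ does not increase.

*Counting branch vertices.* Let $\Gamma$ be the dual subgraph formed by the edges whose ends have different labels. A vertex of $\Gamma$ is a triangle with two or three labels, and has degree two or three accordingly. In the second case we call it a *branch vertex*. The faces of $\Gamma$ correspond to $R_1,\dots,R_l$ and to the components of $G[R_0]$, which we call *0-faces*. The faces around a vertex have distinct labels. Hence every face is bounded by disjoint cycles, and every vertex lies on at most one 0-face.

Every 0-face borders at least two regions, so a 0-face that is a disc has at least two branch vertices. Call it a *digon* if it has exactly two. Let $\lambda$ be the number of digons, $\beta$ the number of branch vertices not on digons, and $h_i$ the number of boundary cycles of $R_i$.

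A face with $h$ boundary cycles has Euler characteristic $2-h$. By Euler's formula, the characteristics of all faces sum to $2+(\beta+2\lambda)/2$. The digons contribute $\lambda$ to this sum, the other disc 0-faces at most $\beta/3$, and the remaining 0-faces at most zero. Therefore

$$\sum_{i=1}^l h_i+\frac{\beta}{6}\le 2l-2. \tag{3}$$

Every component of $\Gamma$ contains a boundary cycle of some $R_i$ with $i\ge1$, so there are at most $\sum_i h_i$ components.

*The list.* Declare the $\beta$ branch vertices not on digons to be *ports*. In each component that has no port yet, choose one, taking a branch vertex if there is any. By (3) there are at most $12l$ ports.

Collapse each digon to a single edge. All vertices other than ports now have degree two, so the graph splits into at most $18l$ paths between ports, some possibly closed. Along each path the two adjacent faces do not change.

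If one of these faces is a 0-face, the path contains no collapsed digon. We direct it so that its darts leave the 0-face, and obtain an arc. Together the arcs form $\mathrm{out}(X)$, where $X$ is the union of the 0-faces that are not digons. So their union is balanced and has signature zero.

Every other path gives a chain. Indeed, the darts leaving a digon form a directed cycle of signature zero, which the two branch vertices split into a lens. The resulting list is neutral and costs $\Psi$.

*Other lists of the same types.* Let $(C,D)$ be determined by any neutral list with the same types. Its arcs have the same endpoints as before, and its lenses are closed walks of signature zero. Hence $C$ is balanced and $\sigma(C)=0$.

Fix $i\ge1$. The set $\delta(R_i)$ is an edge-disjoint union of dual paths, one for each original strand bordering $R_i$. Each path has the endpoints and the signature modulo 2 of the trace of its strand, because the two sides of a lens agree modulo 2. Let $J$ be the set of edges used an odd number of times by the traces of the corresponding new strands. Then $J$ has even dual degrees, so $J=\delta(Y)$ for some $Y$. Moreover, for all $j$,

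$$|J\cap Q_j|\equiv|\delta(R_i)\cap Q_j|\pmod 2.$$

Thus $Y$ splits $I$ exactly as $R_i$ does, and $J$ separates $s_i$ from the rest of $I$. Every edge of $J$ belongs to $C$ or $D$, so $(C,D)$ is a sketch. $\square$

**Algorithm *EXACT*$(I)$:** For every sequence of at most $18l$ types, find a cheapest neutral list with these types, if one exists. Whenever the list determines a sketch, convert it to a cut by Lemma 1. Output the cheapest cut found.

**Lemma 3.** *In a planar graph, Algorithm EXACT finds a cut of cost $f(I)$ that isolates $I$, using $2^{O(l^2)}n^{O(l)}$ arithmetic operations.*

*Proof.* Correctness follows from Lemmas 1 and 2. There are $O(2^ln^2)$ types, and so $2^{O(l^2)}n^{O(l)}$ sequences.

Dynamic programming on the number of darts gives a cheapest walk of at most $|E|$ darts for each pair of endpoints and each signature in $[-|E|,|E|]^l$. From these walks we get a cheapest lens for each pair of endpoints and each signature modulo 2. A cheapest chain of a given type is then a shortest path in a graph whose states consist of a dual vertex and a vector in $\mathbb Z_2^l$.

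The chains of a list can be chosen independently. The arcs are chosen by a dynamic program over the running sum of their signatures, which takes $n^{O(l)}$ values. $\square$

## 4 The BIMC Problem in Planar Graphs

We first note the limits on approximation schemes for the problem. We then prove an exchange lemma and derive Theorem 1 from it. Arbitrary weights are treated last.

### 4.1 Hardness Results

**Proposition 1.** *BIMC is NP-hard in planar graphs. Unless $FPT=W[1]$, it has no approximation scheme whose running time is a computable function of $\epsilon$ times a fixed polynomial.*

*Proof.* A multiway cut of cost at most $B$ exists if and only if $OPT=k$. A scheme run with $\epsilon=1/(k+1)$ decides this. Planar multiway cut is NP-hard [6], and it is $W[1]$-hard with parameter $k$ [12]. $\square$

### 4.2 An Exchange Lemma

Fix $\eta\in(0,1)$ and let $g=b(\eta)$. A *packing* $\mathcal A$ is a family of disjoint sets of terminals, called *groups*, each of size at most $g$. We write $S(\mathcal A)$ for the union of the groups and $w(\mathcal A)$ for its weight, and we set

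$$\mathrm{cost}(\mathcal A)=\sum_{A\in\mathcal A}f(A).$$

The union of optimal cuts for the groups isolates $S(\mathcal A)$ and costs at most $\mathrm{cost}(\mathcal A)$. The packing $\mathcal A-X$ is obtained by deleting the terminals of $X$ from their groups.

**Lemma 4.** *There is an integer $q\ge g$, depending only on $\eta$, with the following property. Let $\mathcal A$ be a packing and let $I\subseteq S$ satisfy $f(I)\le B$. Suppose that $|S(\mathcal A)|\le N$ and $|I|\le N$. Then there are at most $2N$ pairs $(X_p,\mathcal O_p)$, each consisting of a set of terminals and a packing, such that:*

*(a) the sets $X_p$ are disjoint and their union is $S(\mathcal A)$;*

*(b) the sets $S(\mathcal O_p)$ are disjoint subsets of $I$ that cover all but at most $4\eta N$ terminals of $I$;*

*(c) $|X_p|\le q$, $|S(\mathcal O_p)|\le q$, and $S(\mathcal O_p)\cap S(\mathcal A)\subseteq X_p$;*

*(d) $\sum_p\mathrm{cost}(\mathcal O_p)\le B$;*

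*(e) $\sum_p\big(\mathrm{cost}(\mathcal A)-\mathrm{cost}(\mathcal A-X_p)\big)\ge\mathrm{cost}(\mathcal A)-\eta B$.*

*Proof.* Let $(O_s)_{s\in I}$ be an optimal system of connected regions for $I$, and let $M$ be its cut. Thus $c(M)\le B$.

*Step 1: different groups use disjoint regions.* For each $A\in\mathcal A$, choose an optimal region system $(R_a)_{a\in A}$ whose union $U_A$ has as few vertices as possible. Its cost is $c(\delta(U_A))$ plus the cost of the edges between its regions. For distinct groups $A$ and $A'$, posimodularity of cuts gives

$$c(\delta(U_A\setminus U_{A'}))+c(\delta(U_{A'}\setminus U_A))\le c(\delta(U_A))+c(\delta(U_{A'})).$$

So we may assume that $c(\delta(U_A\setminus U_{A'}))\le c(\delta(U_A))$. The set $U_{A'}$ contains no terminal of $A$. Removing it from the regions of $A$ therefore leaves an optimal region system. By minimality, $U_A\cap U_{A'}=\emptyset$.

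*Step 2: replacing shared boundaries by paths.* Let $\tau=\eta B/(gN)$. Call two terminals $a,a'$ of the same group a *strong pair* if $c(R_a,R_{a'})\ge\tau$, and a *weak pair* otherwise. There are at most $(g-1)N/2$ pairs. Hence the boundaries shared by weak pairs cost at most $\eta B$ in total.

Consider a strong pair. The partition $(R_a,R_{a'})$ is a minimum $a$–$a'$ cut of $G[R_a\cup R_{a'}]$, since otherwise the region system could be improved. This subgraph therefore carries an $a$–$a'$ flow of value $\tau$. By averaging over a path decomposition of the flow, it contains an $a$–$a'$ path with at most

$$c\big(M\cap E(G[R_a\cup R_{a'}])\big)/\tau$$

edges of $M$. Let $\mathcal P$ consist of one such path for each strong pair, together with a one-vertex path for each terminal of $S(\mathcal A)$. Then $|\mathcal P|\le gN$.

Let $m_P$ be the number of edges of $M$ on a path $P$. By Step 1, an edge lies in $G[R_a\cup R_{a'}]$ for at most $g$ pairs. With $K=2g^2/\eta$, we get

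$$\sum_{P\in\mathcal P}(m_P+1)\le \frac{gB}{\tau}+gN\le KN. \tag{4}$$

*Step 3: thinning $I$.* A path $P$ meets at most $m_P+1$ of the regions $O_s$. Discard every $s\in I$ whose region meets more than $K/\eta$ paths. By (4), this discards at most $\eta N$ terminals.

Call two of the remaining terminals *adjacent* if an edge of $G$ joins their regions $O_s$. The adjacency graph is planar because the regions are connected. By Fact 1, we can discard at most $\eta N$ more terminals so that its components have at most $g$ vertices. Let $I_1$ be the set that remains.

*Step 4: the overlay.* Let $G'$ be the union of the paths in $\mathcal P$ and the subgraph of $G$ induced by $\bigcup_{s\in I_1}O_s$. Partition the vertices of $G'$ into connected *cells* of two kinds: the regions $O_s$ with $s\in I_1$, and the components that are left when these regions are deleted from $G'$.

A path $P$ has at most $m_P+1$ maximal subpaths outside these regions. By (4), there are at most $N+KN\le 2KN$ cells. By Step 1, a cell of the second kind lies within a single set $U_A$, so it meets at most $g^2$ paths. Consequently, every cell contains at most $g$ terminals and meets at most $K/\eta$ paths.

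Contracting the cells of $G'$ gives a planar graph $H$. Apply Fact 1 to $H$ with $\theta=\eta^2/(2gK^2)$, and let $H'$ be the graph that remains. At most $\eta^2N/(gK)$ cells are removed, and together they meet at most $\eta N/g$ paths.

Call a group of $\mathcal A$ *damaged* if one of its paths meets a removed cell. The damaged groups contain at most $\eta N$ terminals. Discard from $I_1$ the terminals of damaged groups, and also the at most $\eta N$ terminals whose regions were removed. Let $I_2$ be the set that remains.

*Step 5: the pairs.* For each damaged group $A$, create the pair $(A,\emptyset)$. For each component of $H'$, create a pair $(X_p,\mathcal O_p)$ as follows.

- The set $X_p$ consists of the terminals of undamaged groups that lie in this component.
- The groups of $\mathcal O_p$ are the components of the adjacency graph on $I_2$ that lie in this component.

Adjacent terminals of $I_2$ have adjacent cells in $H'$, so every terminal of $I_2$ is assigned to exactly one pair. Omit the pairs in which both parts are empty. At most $2N$ pairs are left, and (a), (b) and (c) hold with $q=g\cdot b(\theta)$.

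No edge joins the regions $O_s$ of two different groups of $\bigcup_p\mathcal O_p$. These groups are therefore isolated by pairwise disjoint subsets of $M$, which proves (d).

For (e), fix $A\in\mathcal A$. The regions $R_a$ with $a\in A\setminus X_p$ form a region system for $A\setminus X_p$. So $f(A)-f(A\setminus X_p)$ is at least the cost of the edges in the cut of $A$ that touch none of these regions. An edge from $R_a$ to $V\setminus U_A$ is counted in this way for the index $p$ with $a\in X_p$. An edge between $R_a$ and $R_{a'}$ is counted if $a$ and $a'$ lie in the same set $X_p$. This is the case for every strong pair: either $A$ is damaged, or the path of the pair lies in one component of $H'$. Only the boundaries of weak pairs can be missed, and over all groups they cost at most $\eta B$. $\square$

### 4.3 A Local Search Algorithm for BIMC

Let $0<\epsilon<1$, and assume for now that the weights are integers between $1$ and a constant $\rho$. Set $\eta=\epsilon^2/(280\rho^2)$, let $q$ be given by Lemma 4, and set $L=4q^2/\eta^2$.

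A *move* replaces a packing $\mathcal A$ by $(\mathcal A-X)\cup\mathcal O$. Here $|X|\le q$, and $\mathcal O$ is a packing of at most $q$ terminals, none of which is in $S(\mathcal A)\setminus X$. A single move need not preserve either the cost or the weight. We control both through a quadratic potential. For a target weight $W$, let

$$\Phi_W(\mathcal A)=\mathrm{cost}(\mathcal A)+\kappa\,\big(W-w(\mathcal A)\big)^2,\qquad \kappa=\frac{B}{\eta W^2}.$$

**Algorithm *LS-ISO*$(\epsilon)$:** Record every set $I$ with $|I|\le L$ and $f(I)\le B$. Then, for each integer $W$ with $L\le W\le\rho k$, start from the empty packing and apply moves as long as some move decreases $\Phi_W$ by at least $\eta B/W$. Sort the groups $A$ of the final packing by non-decreasing $f(A)/w(A)$, and record the longest prefix of cost at most $B$. Output the cut of the heaviest solution recorded. All values of $f$ and the corresponding cuts are computed by *EXACT*.

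*Proof of Theorem 1.* The potential is non-negative and starts at $\kappa W^2=B/\eta$, so each search makes at most $W/\eta^2$ moves. There are polynomially many possible moves, and *EXACT* is called only on sets of constant size. The running time is thus polynomial. Every recorded solution respects the budget.

Let $I$ be an optimal set and let $W=w(I)$. If $W<L$, then $I$ is recorded. Otherwise, consider the final packing $\mathcal A$ for this value of $W$. Since $\Phi_W(\mathcal A)\le\kappa W^2$, we have $w(\mathcal A)\le2W$. So Lemma 4 applies with $N=2W$. By (c), each of its at most $4W$ pairs is a move.

Put $x=W-w(\mathcal A)$ and $\Delta_p=w(\mathcal O_p)-w(X_p)$. Then $|\Delta_p|\le\rho q$. By (a) and (b), $\sum_p\Delta_p=x-y$ for some $y$ with $0\le y\le8\eta\rho W$. Since the search has stopped, for every $p$ we have

$$\mathrm{cost}(\mathcal O_p)-\big(\mathrm{cost}(\mathcal A)-\mathrm{cost}(\mathcal A-X_p)\big)+\kappa(\Delta_p^2-2x\Delta_p)\ \ge\ -\frac{\eta B}{W}.$$

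Summing over $p$ and using (d) and (e) gives

$$\mathrm{cost}(\mathcal A)+2\kappa x(x-y)\le(1+5\eta)B+4\kappa W\rho^2q^2 .$$

Now $2x(x-y)\ge x^2-y^2$ and $\kappa y^2\le64\eta\rho^2B$. Since $W\ge L$, we also have $4\kappa W\rho^2q^2\le\eta\rho^2B$. Hence

$$\mathrm{cost}(\mathcal A)+\kappa x^2\le(1+70\eta\rho^2)B\le(1+\epsilon/4)B .$$

In particular $x^2\le2\eta W^2$, and so $w(\mathcal A)\ge(1-\epsilon/4)W$.

If $\mathrm{cost}(\mathcal A)\le B$, all of $\mathcal A$ is recorded. Otherwise, the recorded prefix and the next group together cost more than $B$. By the sorting, their weight is at least $w(\mathcal A)B/\mathrm{cost}(\mathcal A)$. The next group weighs at most $\rho g\le\rho q\le\epsilon W/4$. In both cases the recorded weight is at least

$$(1-\epsilon/4)^2W-\epsilon W/4\ \ge\ (1-3\epsilon/4)W.$$

This proves the theorem for integer weights in $[1,\rho]$, and in particular for BIMC.

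If only the ratio $w_{\max}/w_{\min}$ is bounded, replace each $w(s)$ by $\lfloor4w(s)/(\epsilon w_{\min})\rfloor$. The new weights are positive integers bounded by a constant. The rounding loses a factor of at most $1-\epsilon/4$, so the overall factor is at least $1-\epsilon$. $\square$

### 4.4 An Approximation Algorithm for Arbitrary Weights

We combine *EXACT* with the knapsack algorithm of [7]. Call a set $J\subseteq S$ *packable* if $\sum_{s\in J}f(\{s\})\le B$. By applying an approximation scheme for knapsack, that algorithm finds a packable set whose weight is within a factor $1-\epsilon$ of the heaviest packable set.

**Algorithm *ISO*$_w(\epsilon)$:** Run the knapsack algorithm. Also find, using *EXACT*, the heaviest set $J$ with $|J|\le\lceil1/\epsilon\rceil$ and $f(J)\le B$. Output the better of the two solutions.

*Proof of Theorem 2.* Let $I$ be an optimal set. Each edge borders at most two regions of a region system, so $\sum_{s\in I}f(\{s\})\le2B$, as observed in [6, 7]. Let $J$ consist of the $\lceil1/\epsilon\rceil$ heaviest terminals of $I$, or of all of $I$ if there are fewer. Every terminal of $I\setminus J$ weighs at most $\epsilon\,w(I)$.

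Suppose that $J$ is not packable. Then $I\setminus J$ is packable, and $J$ is considered by the enumeration. One of these two sets has weight at least $w(I)/2$.

Now suppose that $J$ is packable. Add the terminals of $I\setminus J$ to it one at a time, and stop at the first one that does not fit. If all of them fit, then $I$ is packable. Otherwise the terminals after that one form a second packable set, and one of the two sets has weight at least $(1-\epsilon)w(I)/2$.

In all cases the output has weight at least $(1-\epsilon)^2w(I)/2\ge(\frac12-\epsilon)w(I)$. $\square$

### 4.5 Further Discussion

We leave open whether planar weighted BIMC has an approximation scheme for unrestricted weights. Paying for bounded groups separately cannot give a factor above $1/2$ there. Take a star with $d$ leaves and unit costs, in which every vertex is a terminal. Give the center weight $d$ and each leaf weight $1$, and let $B=d$. The optimum is $2d$, whereas a packing of cost at most $B$ has weight less than $d+g$. A scheme would have to account for boundaries that one heavy terminal shares with unboundedly many light ones.

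## References

[1] M. Bateni, A. Farhadi and M. Hajiaghayi. Polynomial-time approximation scheme for minimum $k$-cut in planar and minor-free graphs. In *Proc. of SODA*, 2019.

[2] M. Bateni, M. Hajiaghayi, P. Klein and C. Mathieu. A polynomial-time approximation scheme for planar multiway cut. In *Proc. of SODA*, 2012.

[3] T. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48, 2012.

[4] S. Chaplick, M. De, A. Ravsky and J. Spoerhase. Approximation schemes for geometric coverage problems. In *Proc. of ESA*, 2018.

[5] É. Colin de Verdière. Multicuts in planar and bounded-genus graphs with bounded number of terminals. *Algorithmica*, 78, 2017.

[6] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. on Computing*, 23:864–894, 1994.

[7] R. Engelberg, J. Könemann, S. Leonardi and J. Naor. Cut problems in graphs with a budget constraint. *J. of Discrete Algorithms*, 5(2):262–279, 2007.

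[8] J. Erickson and A. Nayyeri. Minimum cuts and shortest non-separating cycles via homology covers. In *Proc. of SODA*, 2011.

[9] J. Focke, F. Hörsch, S. Li and D. Marx. Multicut problems in embedded graphs: the dependency of complexity on the demand pattern. arXiv:2312.11086.

[10] P. Klein and D. Marx. Solving planar $k$-terminal cut in $O(n^{c\sqrt k})$ time. In *Proc. of ICALP*, 2012.

[11] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. on Computing*, 9:615–627, 1980.

[12] D. Marx. A tight lower bound for planar multiway cut with fixed number of terminals. In *Proc. of ICALP*, 2012.

[13] N. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.

[14] J. Park and C. Phillips. Finding minimum-quotient cuts in planar graphs. In *Proc. of STOC*, 1993.
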